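# Optimal Evaluation Complexity for Relaxed Cocoercive Mappings and Other Classes Defined by Quadratic Inequalities

Claude

*Autonomous unpublished manuscript*

We study the dimension-free number of evaluations needed to solve $F(x)=0$ in Hilbert space. The mapping $F$ ranges over a nontrivial, uniformly Lipschitzian class that is defined by $m$ quadratic inequalities and contains a positive multiple of the identity. If the class contains no nonpositive multiple of the identity, the cost of reducing the residual by a factor $\varepsilon\le1/2$ lies between $\frac12(\Lambda-1)\log(1/\varepsilon)$ and $C^m\Lambda\log(1/\varepsilon)$, where $\Lambda$ is given by a conformal map. If it contains the zero mapping but no negative multiple of the identity, the same map determines the asymptotic sublinear complexity up to a factor depending only on $m$. Otherwise no dimension-free method exists. The lower bounds hold for randomized methods and normal matrices. For equations with $L$-Lipschitzian relaxed $(\gamma,r)$-cocoercive mappings, $r>0$, the exact threshold is $r+L>\gamma L^2$. We also obtain the optimal order $L/((1-\gamma L)\varepsilon)$ for solvable variational inequalities in which $F$ is $L$-Lipschitzian, $F+N_K$ is $\gamma$-cohypomonotone, $\gamma L<1$, and the projection onto $K$ is available.

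## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed, and convex, with metric projection $P_K$ and normal cone $N_K$. Given $F:H\to H$, the variational inequality of Stampacchia [1] asks for $q\in K$ with

$$\langle F(q),p-q\rangle\ge0,\quad\forall p\in K.\tag{1}$$

For $K=H$ this is the equation $F(q)=0$. Steepest-descent methods for (1), including the hybrid method of Yamada [2], are usually analyzed for strongly monotone and $L$-Lipschitzian $F$. A common substitute for strong monotonicity (see [3]) is relaxed $(\gamma,r)$-cocoercivity:

$$\langle F(x)-F(y),x-y\rangle\ge-\gamma\|F(x)-F(y)\|^2+r\|x-y\|^2,\quad\forall x,y\in H.\tag{2}$$

For $r=0$, condition (2) is called $\gamma$-cohypomonotonicity. Gong and Wen [4] stated the following result, from which we omit the control conditions on the parameter sequences.

**Theorem GW.** *Suppose that $F$ is $L$-Lipschitzian and satisfies (2), that $K$ is the common fixed point set of strict pseudocontractions $T_1,\dots,T_N$, and that $0<\sigma<2(r-\gamma L^2)/L^2$. Then the iteration*

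$$y_n=(1-\beta_n)x_n+\beta_n\sum_{i=1}^N\eta_i^{(n)}T_ix_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n(I-\lambda_n\sigma F)y_n$$

*converges strongly to the solution of (1).*

Their aim was to go beyond strong monotonicity. However, the restriction on $\sigma$ forces $r>\gamma L^2$, and then $F$ is $(r-\gamma L^2)$-strongly monotone. It remains to decide how far beyond monotonicity (2) allows one to go, and at what cost.

Lipschitz continuity, strong monotonicity, condition (2), and strict pseudocontractivity of $I-F$ all have the same form. We therefore consider the class $\mathcal F(H)$ of all $F:H\to H$ satisfying

$$a_j\|F(x)-F(y)\|^2+b_j\langle F(x)-F(y),x-y\rangle+c_j\|x-y\|^2\ge0\tag{3}$$

for all $x,y\in H$ and $j=1,\dots,m$, with given real coefficients. We associate with it the plane set

$$\Omega=\{z\in\mathbb C:\ a_j|z|^2+b_j\operatorname{Re}z+c_j\ge0,\ j=1,\dots,m\}.\tag{4}$$

Rates of optimal or nearly optimal order are known for several such classes, among them the strongly monotone and the monotone Lipschitzian mappings [5–7] and the residuals of contractions and nonexpansive mappings [8]. For cohypomonotone problems, Lee and Kim [9] and Cai et al. [10] treated $\gamma L<1/2$. Alacaoglu et al. [11] reached $\gamma L<1$, with a bound that contains a logarithmic factor and the factor $(1-\gamma L)^{-2}$. Evens et al. [12] studied (2), under the name semimonotonicity, for methods that use resolvents. Ryu et al. [13] introduced scaled relative graphs, which turn conditions such as (3) into plane geometry. For linear equations, optimal rates are classically described by conformal maps [14, 15]. Azizian et al. [16] applied that description to games, with local guarantees in the smooth nonlinear case.

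In this paper we show that the conformal description holds globally for the nonlinear, possibly nonsmooth, classes (3), in the sense of Theorem 10. The method moves a real shift from $\infty$ to $0$. Given a rough solver for $F-sI$, it solves $F(x)-tx=f$ by the relaxed steepest-descent scheme

$$y_{k+1}=y_k-\frac\alpha2\big(F(x_k)-tx_k-f\big),\qquad x_{k+1}\approx(F-sI)^{-1}(y_{k+1}).\tag{5}$$

Two facts make this optimal. A fixed relative accuracy in the inner solver suffices, so nesting creates no logarithmic factors. Also, $O(m)$ shifts can be chosen whose costs multiply to the linear lower bound, up to a factor depending on $m$.

Theorem 12 gives the exact threshold and the order of complexity for equations under (2). Theorem 13 treats (1) when $P_K$ is available and (2) is imposed on $F+N_K$. For these problems it removes the logarithm and one factor $(1-\gamma L)^{-1}$ from the bound of [11], and shows that the resulting order is optimal. We count evaluations only and do not optimize absolute constants.

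Several ingredients are borrowed. Moving a pole in small steps is the idea behind Runge's theorem. Updating with the residual at the inexact point, as in (5), follows Solodov and Svaiter [17]. For hyperbolic convexity of scaled relative graphs, see Pates [18]. The reduction of arbitrary methods to Krylov spaces follows Nemirovsky [19] and, for randomized methods, Chewi et al. [20].

## 2. Preliminaries

Our standing assumption on (3) is:

**(A)** $\Omega$ is bounded, has more than one point, and contains a real number $\omega>0$.

A real number $s$ belongs to $\Omega$ exactly when $sI$ satisfies (3). Boundedness of $\Omega$ makes the members of $\mathcal F(H)$ uniformly Lipschitzian.

**Definition 1.** A *method* starts at a given $x_0$ and chooses each $x_n$ as a measurable function of a random seed and of $F(x_0),\dots,F(x_{n-1})$. It may depend on the coefficients in (3).

Let $\mathcal N(\varepsilon)$ be the least $n$ such that, for every $H$ and $x_0$, some method achieves
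$$\|F(x_n)\|\le\varepsilon\|F(x_0)\|$$
with probability at least $1/2$ for each $F\in\mathcal F(H)$ that has a zero. Define $\mathcal N^*(\varepsilon)$ in the same way with the target
$$\|F(x_n)\|\le\varepsilon\operatorname{dist}(x_0,F^{-1}(0)).$$
The value is $\infty$ if there is no such $n$.

**Definition 2** (see [13]). Let $\mathcal G\subset H\times H$. To two distinct points of $\mathcal G$ with difference $(\Delta x,\Delta u)$ assign $z=\infty$ if $\Delta x=0$, and otherwise the complex numbers $z$ with
$$\operatorname{Re}z=\frac{\langle\Delta u,\Delta x\rangle}{\|\Delta x\|^2},\qquad|z|=\frac{\|\Delta u\|}{\|\Delta x\|}.$$
The set of all these values is the *scaled relative graph* $\operatorname{SRG}(\mathcal G)$.

For finite $z$ and real $a,b$ we have

$$\|a\Delta u+b\Delta x\|=|az+b|\,\|\Delta x\|.\tag{6}$$

The graph of any $F\in\mathcal F(H)$ has its scaled relative graph in $\Omega$.

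Write $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ and $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$, and let $\mathbb D$ be the open unit disc. A *real disc* is a set $M(\mathbb D)$, where $M$ is a Möbius map with real coefficients. A *geodesic* is an arc, in the closed upper half-plane, of a vertical line or of a circle centered on $\mathbb R$.

On a domain $U$ conformally equivalent to $\mathbb D$, let $d_U$ be the hyperbolic distance, normalized by $d_{\mathbb D}(0,\tau)=\log\frac{1+\tau}{1-\tau}$. If $B$ is the disc with diameter $(a,b)$ and $a<s<t<b$, then

$$e^{d_B(s,t)}=\frac{(t-a)(b-s)}{(s-a)(b-t)}.\tag{7}$$

The limit $a\to-\infty$ gives the formula for a half-plane. A *strip map* of $B=M(\mathbb D)$ is $\chi(\zeta)=M(\tanh(\zeta/2))$. It maps $\{|\operatorname{Im}\zeta|<\pi/2\}$ conformally onto $B$, and $d_B(\chi(a),\chi(b))=|a-b|$ for real $a,b$.

Finally, $D$ denotes the component of $\widehat{\mathbb C}\setminus\Omega$ that contains $\infty$.

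**Lemma 3.** *Assume (A).*

(i) *$\Omega$ contains the geodesic between any two of its points in the closed upper half-plane. It is connected and is the closure of its nonreal points. Its complement in $\widehat{\mathbb C}$ is a union of at most $m$ real discs $B_j$.*

(ii) *There is a conformal map $\Phi:D\to\mathbb D$ with $\Phi(\infty)=0$ that is real exactly on $D\cap\widehat{\mathbb R}$. The distance $d_D$ is additive along arcs of $D\cap\widehat{\mathbb R}$.*

(iii) *A polynomial $P$ of degree at most $n$ satisfies $|P|\le|\Phi|^{-n}\max_\Omega|P|$ in $D$ and $|P|\le\max_\Omega|P|$ outside $D$.*

(iv) *If $\Omega\cap(-\infty,0]=\{0\}$, then $\Phi$ extends analytically to a neighborhood of $0$, with $|\Phi(0)|=1$ and $\Phi'(0)\ne0$.*

*Proof.* (i) On a circle centered on $\mathbb R$, the function $|z|^2$ is affine in $\operatorname{Re}z$. On a vertical line, $\operatorname{Re}z$ is constant. Hence each function in (4) is monotone along geodesics, which proves the first assertion. The second follows by joining points to $\omega$ and using symmetry. Since $\Omega$ has a nonreal point, each inequality either holds everywhere or fails exactly on a real disc. Some $a_j$ is negative, for otherwise $\omega+i\mathbb R\subset\Omega$. Thus one of these discs contains $\infty$.

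(ii) By (i), $D$ is simply connected. The Riemann map with $\Phi(\infty)=0$ and $\lim_{z\to\infty}z\Phi(z)>0$ is unique, so it commutes with conjugation. Being injective, it is real exactly on $D\cap\widehat{\mathbb R}$ and is monotone along arcs of that set. Additivity follows.

(iii) This is the Bernstein–Walsh inequality. Apply the maximum principle to $P\Phi^n$ in $D$, and to $P$ in the bounded components of $\mathbb C\setminus\Omega$.

(iv) The discs $B_j$ cover $(-\infty,0)$ and omit $0$. Those that contain an interval $(-t,0)$ are nested; let $B$ be the largest. Any other $B_j$ with $0$ on its boundary omits $\omega$, so it lies inside the circle with diameter $[0,\omega]$. That circle is contained in $\Omega$, so such a disc misses $D$. Therefore $D$ coincides with $B$ near $0$, and Schwarz reflection extends $\Phi$. The derivative is nonzero because $|\Phi|<1$ on one side of $\partial B$ and $|\Phi|>1$ on the other. ∎

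For $\xi=(x,u)\in H\times H$, put $\ell_s\xi=u-sx$ if $s\in\mathbb R$, and $\ell_\infty\xi=x$.

**Definition 4.** A point $s\in\widehat{\mathbb R}$ is *reachable at cost $N$* for $\mathcal G$ if $\ell_s:\mathcal G\to H$ is bijective and there is a deterministic procedure $S_s$ with the following property. Given $f\in H$ and $\xi\in\mathcal G$, it uses at most $N$ evaluations and returns $S_s(f,\xi)\in\mathcal G$ such that

$$\|\ell_sS_s(f,\xi)-f\|\le\tfrac15\|\ell_s\xi-f\|.\tag{8}$$

All our procedures access $F$ only through its values. For the graph of $F$, the point $\infty$ is reachable at cost $1$, with $S_\infty(f,\xi)=(f,F(f))$.

## 3. Main Results

We begin with the analysis of scheme (5).

**Lemma 5.** *Let $B$ be a real disc disjoint from $\operatorname{SRG}(\mathcal G)$, and let $s,t\in B\cap\widehat{\mathbb R}$. If $s$ is reachable at cost $N$, then $t$ is reachable at cost $134\,e^{d_B(s,t)}N$.*

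*Proof.* We may assume $s\ne t$. Choose a real Möbius map $M:B\to\mathbb D$ with $M(s)=0$ and $M(t)=\tau\in(0,1)$, and put $\kappa=\frac{1+\tau}{1-\tau}=e^{d_B(s,t)}$. The real Möbius map $1-\tau/M$ has its pole at $s$ and its zero at $t$. Hence
$$1-\frac\tau{M(z)}=\alpha\,\frac{z-t}{z-s}$$
for some real $\alpha\ne0$, where a factor $z-\infty$ is read as $1$. Since $|M|\ge1$ outside $B$, (6) gives

$$\|\ell_s(\xi-\xi')-\alpha\ell_t(\xi-\xi')\|\le\tau\|\ell_s(\xi-\xi')\|,\quad\forall\xi,\xi'\in\mathcal G.\tag{9}$$

For pairs with $\Delta x=0$, this follows by evaluating at $z=\infty$.

Fix $f\in H$ and define $G(y)=\alpha(\ell_t\ell_s^{-1}y-f)$. By (9), $I-G$ is a $\tau$-contraction. So $G$ has exactly one zero for every $f$, which means that $\ell_t$ is bijective. Moreover,

$$\langle G(y)-G(y'),y-y'\rangle\ge\tfrac12\|G(y)-G(y')\|^2.\tag{10}$$

Given $\xi_0\in\mathcal G$, set $y_0=\ell_s\xi_0$ and iterate

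$$g_k=\alpha(\ell_t\xi_k-f),\qquad y_{k+1}=y_k-\tfrac12g_k,\qquad\xi_{k+1}=S_s(y_{k+1},\xi_k).\tag{11}$$

Put $e_k=\ell_s\xi_k-y_k$, so that $e_0=0$ and $g_k=G(y_k+e_k)$. For a sequence $v$, write $|v|_n=(\sum_{k=0}^n\|v_k\|^2)^{1/2}$. By (8), $\|e_{k+1}\|\le\frac15(\|e_k\|+\frac12\|g_k\|)$. Consequently,

$$|e|_n\le\tfrac18|g|_n.\tag{12}$$

We compare (11) with the exact iteration $\bar y_0=y_0$, $\bar g_k=G(\bar y_k)$, $\bar y_{k+1}=\bar y_k-\frac12\bar g_k$. The mapping $I-\frac12G$ is a $\frac{1+\tau}2$-contraction, so $\|\bar g_k\|\le(\frac{1+\tau}2)^k\|g_0\|$ and

$$|\bar g|_n^2\le\frac{4\|g_0\|^2}{(1-\tau)(3+\tau)}\le\tfrac43\kappa\|g_0\|^2.\tag{13}$$

Let $w_k=g_k-\bar g_k$. Applying (10) at $y_k+e_k$ and $\bar y_k$, we obtain
$$\|y_{k+1}-\bar y_{k+1}\|^2\le\|y_k-\bar y_k\|^2-\tfrac14\|w_k\|^2+\langle w_k,e_k\rangle.$$
Summation, the Cauchy–Schwarz inequality, and (12) give $|w|_n\le4|e|_n\le\frac12|g|_n$. Hence $|g|_n\le2|\bar g|_n$, and (13) yields
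$$\min_{0\le k\le n}\|g_k\|^2\le\frac{16\kappa}{3(n+1)}\|g_0\|^2.$$
For $n=\lfloor134\kappa\rfloor$ the right side is at most $\|g_0\|^2/25$. Let $S_t(f,\xi_0)$ be the first $\xi_k$ at which this minimum is attained. ∎

The next lemma shows that a disc which shares a boundary arc with $\Omega$ loses almost nothing compared with the whole domain $D$.

**Lemma 6.** *Assume (A). Let $B\subset D$ be a real disc with strip map $\chi$, and suppose that $\chi(a+i\pi/2)\in\Omega$ for $0<a<T$. Then*
$$d_D(\chi(0),\chi(T))\ge T-\pi.$$

*Proof.* By Lemma 3(ii), we can choose the sign in $\psi=\pm\Phi\circ\chi$ so that $\operatorname{Im}\psi>0$ in the upper half of the strip. At the segment $(0,T)+i\pi/2$ we have $|\psi|\to1$. By reflection, $\psi$ extends across this segment with nonzero derivative. The image of the segment is therefore open in the unit circle. It lies in the closed upper semicircle, so it omits $\pm1$.

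Put $h=\log\frac{1+\psi}{1-\psi}$. Then $\operatorname{Im}h$ is nonnegative in the upper half of the strip, vanishes on $\mathbb R$, and equals $\pi/2$ on the segment. On the rectangle $[0,T]\times[0,\pi/2]$ consider the harmonic function
$$v(a,b)=b-\tfrac\pi2\left(e^{-a}+e^{a-T}\right)\sin b.$$
It vanishes on the bottom side, is at most $\pi/2$ on the top side, and is nonpositive on the closed vertical sides. By the maximum principle, $\operatorname{Im}h(a+ib)\ge v(a,b)$. Differentiating at $b=0$ gives
$$h'(a)\ge1-\tfrac\pi2\left(e^{-a}+e^{a-T}\right),\quad0<a<T.$$
Thus $d_D(\chi(0),\chi(T))=|h(T)-h(0)|\ge T-\pi$. ∎

**Lemma 7.** *Assume (A). Let $s_*\le0$, and suppose that $J=\{\infty\}\cup(-\infty,s_*]$ misses $\Omega$. Then, for the graph of every $F\in\mathcal F(H)$, the point $s_*$ is reachable at cost $C_1^m\,e^{d_D(\infty,s_*)}$, where $C_1$ is an absolute constant.*

*Proof.* We shall divide $J$ into at most $12m+6$ consecutive arcs $[s,t]$, each contained in a real disc $B$ that misses $\Omega$ and satisfies

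$$d_B(s,t)\le d_D(s,t)+\pi.\tag{14}$$

Lemma 5 and the additivity of $d_D$ then give the cost $(134e^\pi)^{12m+6}e^{d_D(\infty,s_*)}$, as required.

Let $B_j$ be the discs in Lemma 3(i), with strip maps $\chi_j$, and put
$$I_j=\{\chi_j(a):\ a\in\mathbb R,\ \chi_j(a+i\pi/2)\in\Omega\}.$$
This set does not depend on the choice of $\chi_j$, and it is connected by Lemma 3(i). Both $I_j$ and $J$ omit $\omega$, so $I_j\cap J$ is an interval, possibly empty. The endpoints of these intervals cut $J$ into at most $2m+1$ closed arcs. The interior of each arc is either contained in one $I_j$ or disjoint from all of them.

First, let the interior of $[s,t]$ lie in $I_j$. An endpoint lying on $\partial B_j$ would be a limit of points $\chi_j(a+i\pi/2)\in\Omega$, contrary to $J\cap\Omega=\emptyset$. Hence $[s,t]\subset B_j\subset D$, and Lemma 6 gives (14) with $B=B_j$.

To treat the remaining arcs, for $s\in J$ let $p(s)$ maximize
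$$\frac{(1+s^2)\operatorname{Im}z}{|z-s|^2}$$
over $z\in\Omega$; for $s=\infty$ the function is $\operatorname{Im}z$. The maximum is positive. The positive level curves are horocycles at $s$, and the geodesic between two points of a horocycle passes strictly inside it. So $p(s)$ is unique by Lemma 3(i), and $p$ is continuous on $J$ by compactness.

Normalize by the real Möbius map that preserves the upper half-plane and sends $s$ to $0$ and $p(s)$ to $i$. Let $B(s)$ be the real disc that becomes $\mathbb D$. In these coordinates the horocycle through $p(s)$ is the circle with diameter $[0,i]$. Every geodesic from $i$ to a point of $\mathbb D$ enters that circle. Maximality and Lemma 3(i) therefore show that $B(s)$ misses $\Omega$.

In particular, $p(s)$ lies on some $\partial B_j$. Suppose that all circles $\partial B_j$ through $p(s)$ coincide. Near $p(s)$ this circle is contained in $\Omega$, so it cannot cross $\partial B(s)$. Geodesics that are tangent at a nonreal point lie on the same circle, so this circle is $\partial B(s)$. As $B(s)$ misses $\Omega$, it equals one of the discs $B_j$. In the normalized coordinates, $\tanh(\zeta/2)$ sends $0$ to $s$ and $i\pi/2$ to $p(s)$. Thus $s\in I_j$.

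It follows that, on the interior of a remaining arc, $p$ takes values in the finite set of intersection points of distinct circles $\partial B_j$. By continuity, $p$ is constant on the closed arc. Divide that arc into at most six arcs $[s,t]$, each subtending a hyperbolic visual angle at most $\pi/3$ at $p$. In the normalization $s=0$, $p=i$, this angle is $2\arctan|t|$. Hence $|t|\le1/\sqrt3$ and
$$d_{B(s)}(s,t)\le\log(2+\sqrt3)<\pi.$$
This proves (14) for these arcs as well. ∎

When $0$ itself is not reachable, we approach it through regularized problems.

**Lemma 8.** *Let $(q,0)\in\mathcal G$, $x_0\in H$, $R=\|x_0-q\|$, and $t_0>0$. Suppose that*

(i) *$\langle u,x-q\rangle\ge-\|u\|^2/(2t_0)$ for all $(x,u)\in\mathcal G$;*

(ii) *$-t$ is reachable at cost $N_0/t$ for $0<t\le t_0$;*

(iii) *a point $(x,u)\in\mathcal G$ with $\|u+t_0(x-x_0)\|\le t_0R$ is given.*

*Then, for $0<\varepsilon\le t_0$, a point of $\mathcal G$ with $\|u\|\le\varepsilon R$ can be found at cost $16N_0/\varepsilon$, without knowing $R$.*

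*Proof.* Let $t\le t_0$, and let $(x,u)\in\mathcal G$ satisfy

$$\|u+t(x-x_0)\|\le tR.\tag{15}$$

By (i), $t\|x-q\|\le\|u+t(x-q)\|\le2tR$. Hence $\|x-x_0\|\le3R$, $\|u\|\le4tR$, and
$$\|u+\tfrac t2(x-x_0)\|\le\tfrac52tR.$$
One call of $S_{-t/2}$ with $f=\frac t2x_0$ therefore gives (15) with $t/2$ in place of $t$. Start at $t_0$ and stop as soon as $4t\le\varepsilon$. The final $t$ exceeds $\varepsilon/8$, and the total cost is at most $2N_0/t$. ∎

We next prove the lower bound for arbitrary methods.

**Lemma 9.** *Let $X\subset\Omega$ be compact and infinite, let $w(z)=1$ or $w(z)=z$, and let $n\ge1$ and $0<\delta<1$. Put*
$$E_n=\min_p\max_{z\in X}|w(z)p(z)|,$$
*where $p$ runs over the real polynomials of degree at most $n$ with $p(0)=1$. There exist a Euclidean space $H$ and a random affine $F\in\mathcal F(H)$, whose linear part is normal with eigenvalues in $X$ or conjugate to points of $X$, such that every method starting at $0$ satisfies*
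$$\mathbb P\big(\|F(x_n)\|\ge(1-\delta)E_n\big)\ge1-\delta.$$
*If $w=1$, then $\|F(0)\|=1$. If $w=z$, then $F$ has a zero of norm $1$.*

*Proof.* At a minimizing polynomial, $0$ lies in the convex hull of the gradients of $p\mapsto|w(z)p(z)|^2$ at the maximizing points $z$. By Carathéodory's theorem and convexity, there are $z_1,\dots,z_l\in X$ and positive weights $\nu_j$ with sum $1$ such that

$$\sum_{j=1}^l\nu_j|w(z_j)p(z_j)|^2\ge E_n^2\tag{16}$$

for all admissible $p$.

Take an integer $M>ln/\delta^2$ and regard $H=(\mathbb C^M)^l$ as a real space. Let $A$ multiply the $j$th block by $z_j$. Fix a unit vector $e\in\mathbb C^M$ and put $v=(\sqrt{\nu_j}\,w(z_j)e)_{j=1}^l$. For a Haar distributed orthogonal map $U$ of $H$, define
$$F(x)=U^{-1}(AUx+v).$$
Inequalities (3) hold block by block, and the assertions about $F(0)$ and the zero are immediate.

Fix the seed of the method. We generate $U$ progressively, revealing first $Ux_k$ and then $U^{-1}(AUx_k+v)$ for $k=0,1,\dots$. At each stage $U$ is known on a subspace $V$. Conditionally on the revealed data, its restriction to $V^\perp$ is a uniformly distributed isometry onto $(UV)^\perp$.

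The query $x_k$ is determined by the earlier data. If $x_k\notin V$, the image of its normalized component in $V^\perp$ can thus be generated by projecting a fresh standard Gaussian vector $\zeta_k$ onto $(UV)^\perp$ and normalizing. We draw $\zeta_k$ even when it is not needed. Let $W_k$ be the space $UV$ just after $Ux_k$ is revealed. Then $W_0=\{0\}$ and
$$W_k\subset W_{k-1}+AW_{k-1}+\operatorname{span}_{\mathbb R}\{v,\zeta_k\}.$$

Let $Z_j$ be the complex span of the $j$th blocks of $\zeta_1,\dots,\zeta_n$, and put $Z=Z_1\times\dots\times Z_l$. Since $AZ\subset Z$, induction gives
$$Ux_n\in\operatorname{span}_{\mathbb R}\{v,Av,\dots,A^{n-1}v\}+Z.$$
Hence $UF(x_n)\in p(A)v+Z$ for an admissible $p$, and
$$\|F(x_n)\|^2\ge\sum_{j=1}^l\nu_j|w(z_j)p(z_j)|^2\operatorname{dist}(e,Z_j)^2.$$
By unitary invariance, $\mathbb E\|P_{Z_j}e\|^2=n/M$. By Markov's inequality, all the squared distances are at least $1-\delta$ with probability at least $1-ln/(\delta M)>1-\delta$. Now apply (16) and average over the seed. ∎

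**Theorem 10.** *Assume (A). The following statements hold with an absolute constant $C$, and the upper bounds are attained by deterministic methods.*

(i) *If $\Omega\cap(-\infty,0]=\emptyset$, then every $F\in\mathcal F(H)$ is bijective. With*
$$\Lambda=\frac{1+|\Phi(0)|}{1-|\Phi(0)|},$$
*we have, for $0<\varepsilon\le1/2$,*

$$\frac{\Lambda-1}2\log\frac1\varepsilon\ \le\ \mathcal N(\varepsilon)\ \le\ C^m\Lambda\log\frac1\varepsilon.\tag{17}$$

(ii) *If $\Omega\cap(-\infty,0]=\{0\}$, put $\lambda=2/|\Phi'(0)|$. There is $\varepsilon_0>0$, depending on the coefficients in (3), such that, for $0<\varepsilon\le\varepsilon_0$,*

$$\frac\lambda{7\varepsilon}\ \le\ \mathcal N^*(\varepsilon)\ \le\ C^m\frac\lambda\varepsilon.\tag{18}$$

(iii) *If $\Omega$ contains a negative number $-\omega'$, then $\mathcal N(\varepsilon)=\infty$ for $\varepsilon<1$, and $\mathcal N^*(\varepsilon)=\infty$ for $\varepsilon<\min\{\omega,\omega'\}$.*

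*Proof.* In each lower bound we use Lemma 9 with small $\delta$. By averaging, any given method then fails with probability greater than $1/2$ on some fixed $F$.

(i) We have $\Lambda=e^{d_D(\infty,0)}$. By Lemma 7, $0$ is reachable at cost $C_1^m\Lambda$. Thus $F$ is bijective, and $\lceil\log_5(1/\varepsilon)\rceil$ calls of $S_0$ with $f=0$ prove the upper bound.

For the lower bound take $X=\Omega$ and $w=1$. Lemma 3(iii) gives $E_n\ge|\Phi(0)|^n$, so success requires $|\Phi(0)|^n\le\varepsilon$. It remains to note that
$$\log\frac1{|\Phi(0)|}=\log\frac{\Lambda+1}{\Lambda-1}\le\frac2{\Lambda-1}.$$

(ii) By Lemma 3(iv), $t\,e^{d_D(\infty,-t)}\to\lambda$ as $t\downarrow0$. Choose $t_0$ so small that this product is at most $2\lambda$ for $t\le t_0$, and that the disc with diameter $(-2t_0,0)$ lies in the disc $B$ from the proof of Lemma 3(iv). Then $|z|^2+2t_0\operatorname{Re}z\ge0$ on $\Omega$, which gives condition (i) of Lemma 8 for every zero $q$. Lemma 7 gives condition (ii) with $N_0=2C_1^m\lambda$.

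Since $\|F(x_0)\|\le\max_\Omega|z|\,\|x_0-q\|$, condition (iii) is reached by a number of calls of $S_{-t_0}$ that depends only on the coefficients in (3). The procedure does not depend on $q$. Lemma 8 now proves the upper bound for small $\varepsilon$.

For the lower bound take $X=\Omega$ and $w=z$. If $p$ is admissible, then $P(z)=zp(z)$ has degree at most $n+1$ and $P'(0)=1$. On the part of the circle $|z|=\lambda/(2n)$ that lies in $D$, we have $|\Phi(z)|\ge1-(1+o(1))/n$. Lemma 3(iii) and Cauchy's estimate give
$$1\le(e+o(1))\,\frac{2n}\lambda\max_\Omega|P|,$$
where $o(1)$ does not depend on $p$. Thus $E_n\ge\lambda/(6n)$ for large $n$. For small $\varepsilon$ and $n=\lfloor\lambda/(7\varepsilon)\rfloor$ we get $E_n>\varepsilon$, so $\mathcal N^*(\varepsilon)>n$.

(iii) Take $w=1$, and let $X$ be the circle with diameter $[-\omega',\omega]$, which lies in $\Omega$ by Lemma 3(i). The maximum principle gives $E_n\ge1$ for all $n$. Since $|z|\ge\min\{\omega,\omega'\}$ on $X$, the mapping in Lemma 9 has a zero $q$, and $\|F(0)\|\ge\min\{\omega,\omega'\}\|q\|$. Both assertions follow. ∎

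**Remark 11.** In (17), the factor $C^m\Lambda$ can also be replaced by $C\Lambda^{30}$, independently of $m$. To see this, send $\omega$ to $\infty$ by a real Möbius map. Koebe's one-quarter theorem then gives
$$d_D(s,t)\ge\tfrac12\log\Big(1+\frac{|t-s|}{\operatorname{dist}(s,\partial D)}\Big).$$
Hence real points with $d_D(s,t)\le1/5$ satisfy $e^{d_B(s,t)}\le3$, where $B$ is the largest disc in $D$ centered at $s$. By Lemma 5, $0$ is reachable at cost $402^{1+5\log\Lambda}\le402\Lambda^{30}$. We do not know whether $C^m$ in (17) can be replaced by an absolute constant.

We now return to relaxed cocoercive mappings. The restriction $r<L+\gamma L^2$ below only excludes the cases in which $\Omega$ has at most one point.

**Theorem 12.** *Let $L,r>0$, $\gamma\ge0$, and $r<L+\gamma L^2$. Let $\mathcal F(H)$ consist of the $L$-Lipschitzian relaxed $(\gamma,r)$-cocoercive mappings.*

(i) *If $r+L\le\gamma L^2$, then $\mathcal N(\varepsilon)=\infty$ for every $\varepsilon<1$.*

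(ii) *If $r+L>\gamma L^2$, let $\mu$ be the positive root of $\gamma\mu^2+\mu=r$, and put*
$$\kappa=\frac{L^2}{\mu\,(r+L-\gamma L^2)}.$$
*Then every $F\in\mathcal F(H)$ has exactly one zero, and (17) holds with $m=2$ and $\frac49\kappa\le\Lambda\le8\kappa$. In particular, for $\kappa\ge5$ and $\varepsilon\le1/2$, the number $\mathcal N(\varepsilon)$ is of order $\kappa\log(1/\varepsilon)$, with absolute constants.*

*Proof.* Here $\Omega=\{|z|\le L,\ \gamma|z|^2+\operatorname{Re}z\ge r\}$, and (A) holds with $\omega=L$. In case (i) we have $-L\in\Omega$, so Theorem 10(iii) applies. In case (ii), $\Omega$ misses $(-\infty,0]$, and it remains to compute $\Lambda$.

The two boundary circles meet at $p=Le^{i\theta}$ and $\bar p$, where $L\cos\theta=r-\gamma L^2$ and $0<\theta<\pi$. Put
$$\varphi=\arg(p-\mu),\qquad\alpha=\frac{\pi-\theta}2,\qquad\beta=\varphi-\theta,\qquad W=\alpha+\theta+\beta.$$
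The map $z\mapsto(p-z)/(\bar p-z)$ sends $D$ onto a sector of opening $2W$. It sends $\infty$ and $0$ to points of the unit circle at angles $2\alpha$ and $2\beta$ from the two respective sides. Mapping the sector onto a half-plane by a power, we find

$$\Lambda=\cot\frac{\pi\alpha}{2W}\,\cot\frac{\pi\beta}{2W}.\tag{19}$$

Since $L\cos\theta\le\mu<L$, we have $\max\{\theta,\pi/2\}\le\varphi\le(\pi+\theta)/2$. It follows that $0<\beta\le\alpha$, that $W\le\pi$, and that $\cos(\theta/2)\le\sin\varphi\le2\cos(\theta/2)$. The sine rule gives $\sin\beta=(\mu/L)\sin\varphi$. Moreover, $\sin\alpha=\cos(\theta/2)$ and $2\cos^2(\theta/2)=(r+L-\gamma L^2)/L$. Therefore

$$\frac1{2\kappa}\le\sin\alpha\sin\beta\le\frac1\kappa.\tag{20}$$

By (19) and (20), $\Lambda\le4/(\alpha\beta)\le8\kappa$.

If $\theta\ge\pi/3$, then $W\ge2\pi/3$ and both angles in (19) are at most $\pi/4$. Hence $\tan\frac{\pi\alpha}{2W}\le2\alpha/W\le\frac32\sin\alpha$, and likewise for $\beta$. So (20) gives $\Lambda\ge\frac49\kappa$. If $\theta<\pi/3$, then $\mu>L/2$ and $r+L-\gamma L^2>3L/2$. Thus $\kappa<4/3$, and the same bound follows from $\Lambda\ge1$. ∎

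For $\gamma=0$, formula (19) gives $|\Phi(0)|=2\sin\frac{\pi\theta}{4\pi-2\theta}$, the factor found for linear systems in [15].

Our last theorem concerns problem (1). Its solutions are the points $q$ for which $(q,0)$ belongs to
$$\mathcal G=\{(x,F(x)+\nu):\ x\in K,\ \nu\in N_K(x)\}.$$
We now count evaluations of both $F$ and $P_K$.

**Theorem 13.** *Let $F:H\to H$ be $L$-Lipschitzian, and suppose that*

$$\langle u-u',x-x'\rangle\ge-\gamma\|u-u'\|^2+r\|x-x'\|^2,\quad\forall(x,u),(x',u')\in\mathcal G,\tag{21}$$

*where $\gamma\ge0$, $0\le r\le L$, and $r+L>\gamma L^2$. The following statements hold with an absolute constant $C$.*

(i) *If $r>0$, then (1) has a unique solution $q$. Put $\kappa'=L^2/(r(r+L-\gamma L^2))$. Given $(x_0,u_0)\in\mathcal G$ and $0<\varepsilon\le1/2$, at most $C\kappa'\log(1/\varepsilon)$ evaluations produce $(x,u)\in\mathcal G$ with*
$$\tfrac r3\|x-q\|\le\|u\|\le\varepsilon\|u_0\|.$$

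(ii) *If $r=0$ and (1) has a solution $q$, then, given $x_0\in H$ and $0<\varepsilon\le L/2$, at most*
$$\frac{CL}{(1-\gamma L)\,\varepsilon}$$
*evaluations produce $(x,u)\in\mathcal G$ with $\|u\|\le\varepsilon\|x_0-q\|$.*

(iii) *Among dimension-free bounds, (i) is optimal up to an absolute constant if $\kappa'\ge5$, and so is (ii) if $\varepsilon\le L/20$. This holds for randomized methods and already for $K=H$.*

*Proof.* After dividing $F$ by $L$, we may assume $L=1$. Put $\eta=1+r-\gamma\in(0,2]$ and $h=\sqrt\eta/4<1/2$. Note that $\gamma<2$.

First, we show that $-5$ is reachable at cost $3$. The inclusion $f\in F(x)+N_K(x)+5x$ is equivalent to $x=P_K((f-F(x))/5)$. The right side is a contraction, so $\ell_{-5}$ is bijective. Given $(x,u)\in\mathcal G$ with $u=F(x)+\nu$, put
$$x'=P_K\big((f-F(x))/5\big),\qquad\nu'=f-F(x)-5x',\qquad u'=F(x')+\nu'.$$
Then $(x',u')\in\mathcal G$ and $u+5x-f=\nu-\nu'+5(x-x')$. Since $N_K$ is monotone,
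$$\|u'+5x'-f\|=\|F(x')-F(x)\|\le\|x-x'\|\le\tfrac15\|u+5x-f\|.$$

Next, we exhibit three real discs that miss $\operatorname{SRG}(\mathcal G)$; none of them contains $\infty$. Every finite $z\in\operatorname{SRG}(\mathcal G)$ satisfies

$$\operatorname{Re}z\ge-1,\qquad\gamma|z|^2+\operatorname{Re}z\ge r.\tag{22}$$

The first disc is $\{\operatorname{Re}z<-1\}$. With $\gamma_1=\max\{\gamma,1/2\}$, (22) gives
$$\gamma_1|z+1|^2\ge r+(2\gamma_1-1)\operatorname{Re}z+\gamma_1\ge1+r-\gamma_1\ge\eta/2,$$
so we may take $\{|z+1|<2h\}$ as the second. The polynomial $\gamma s^2+s-r$ is negative on $(-1,r/3)$, so we may take the disc with this diameter as the third.

Let $0\le t\le1/2$ and $r+t>0$. We apply Lemma 5 with these discs along the shifts
$$-5\ \longrightarrow\ -1-h\ \longrightarrow\ -1+h\ \longrightarrow\ -t.$$
By (7), the three factors $e^{d_B}$ are at most $4/h$, $9$, and $4/(h(r+3t))$. Hence $-t$ is reachable at cost

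$$\frac{C_2}{\eta\,(r+3t)},\tag{23}$$

where $C_2$ is an absolute constant.

(i) Take $t=0$. Bijectivity of $\ell_0$ gives existence and uniqueness of $q$, and repeated calls of $S_0$ give the residual bound. By (22), $\gamma|z|^2+|z|\ge r$. Since $\gamma r<2$, this implies $|z|\ge r/3$, and so $\|u\|\ge\frac r3\|x-q\|$.

(ii) Conditions (i) and (ii) of Lemma 8 hold with $t_0=1/2$ and $N_0=C_2/(3\eta)$, by (21) and (23). Put $R=\|x_0-q\|$ and
$$x'=P_K(x_0-F(x_0)),\qquad u'=F(x')+x_0-F(x_0)-x'.$$
Then $(x',u')\in\mathcal G$. Since $q=P_K(q-F(q))$, we have $\|x'-q\|\le2R$, and hence $\|x'-x_0\|\le3R$ and $\|u'\|\le6R$. Two calls of $S_{-1/2}$ with $f=x_0/2$ now give condition (iii) of Lemma 8, and that lemma proves the assertion.

(iii) The claim about (i) follows from Theorem 12, because $\mu\le r$ and so $\kappa\ge\kappa'$. For (ii), put $\mu=2\varepsilon\le1/10$ and
$$\tilde\gamma=\frac\gamma{1-\gamma\mu},\qquad\tilde r=\frac\mu{1-\gamma\mu}.$$
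If $|z|\le1$ and $\tilde\gamma|z|^2+\operatorname{Re}z\ge\tilde r$, then
$$\gamma|z|^2+\operatorname{Re}z\ge\mu(1+\gamma\operatorname{Re}z)\ge0.$$
Thus every $1$-Lipschitzian relaxed $(\tilde\gamma,\tilde r)$-cocoercive mapping is $\gamma$-cohypomonotone. Since $\tilde\gamma\mu^2+\mu=\tilde r$, such a mapping satisfies $\|F(x_0)\|\ge\mu\|x_0-q\|$. A method that achieves the target in (ii) must therefore halve its residual. Finally,
$$0<1+\tilde r-\tilde\gamma=\frac{(1-\gamma)(1+\mu)}{1-\gamma\mu}\le\frac{11}9(1-\gamma).$$
Theorem 12 applies with $\kappa\ge9/(22(1-\gamma)\varepsilon)>5$ and gives the required lower bound. ∎

**Remark 14.** Under the hypotheses of Theorem GW, condition (21) holds with parameters $(0,r-\gamma L^2)$. When $r\le\gamma L^2$, it is essential that (21) concerns $F+N_K$ and not just $F$. On $\mathbb R^2$, the mapping $F(x_1,x_2)=L(x_2,-x_1)$ is $L$-Lipschitzian and satisfies (2) for every such pair $(\gamma,r)$. Yet (1) has no solution on the line $K=\{x_2=1\}$, which is the fixed point set of a projection. Thus, if (2) is imposed on $F$ alone, the sharp condition is $r>\gamma L^2$ for solvability over every feasible set, whereas it is $r>\gamma L^2-L$ for the dimension-free solution of equations.
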